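# When Are Conditional Generative Models Sufficient to Sample from a Causal Effect? A Complete Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahman, Jordan and Kocaoglu showed that every identifiable causal effect can be sampled by a network of conditional generative models. Some of their models are trained on synthetic interventional data, and these are assumed to be exact. We determine which effects can be sampled using generative models of the *observational* distribution. For every semi-Markovian graph on $n$ variables and every query $P_x(Y)$, exactly one of two things happens. Either a fixed feed-forward network of at most $n^2$ observational conditionals samples the effect exactly, in every dimension, or every algorithm needs $2^{\Omega(d)}$ conditional samples on $d$-bit variables. The lower bound holds for adaptive algorithms with unlimited computation and perfect samplers for all observational conditionals. It holds for typical treatment values and for total variation error close to one. A combinatorial cancellation rule separates the two cases. Deciding between them is NP-complete, even for identifiable queries, but single c-factors admit a polynomial-time graphical criterion. The napkin graph is on the exponential side.

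## 1 Introduction

Suppose a hospital holds excellent generative models of its records. Given any of a patient's scans and notes, they can generate the remaining ones. The hospital also knows the causal graph, and it wants samples of an outcome under an intervention. Are its models enough?

Sometimes they are. In the front-door graph $X\to M\to Y$, $X\leftrightarrow Y$, we draw $M\sim P(m\mid x)$, then $X'\sim P(x')$, then $Y\sim P(y\mid X',M)$. Three calls suffice, however large the variables are. Now take the napkin graph [13],
$$W_1\to W_2\to X\to Y,\qquad X\leftrightarrow W_1\leftrightarrow Y,$$
in which
$$P_x(y)=\frac{\sum_{w_1}P(w_1)P(x,y\mid w_1,w_2)}{\sum_{w_1}P(w_1)P(x\mid w_1,w_2)}.$$
The numerator is easy to sample. The division asks us to condition that sample on $X=x$, an event that we will essentially never see if $X$ is an image.

The ID-GEN algorithm of Rahman, Jordan and Kocaoglu [14] handles such divisions by generating a synthetic dataset and training a new conditional model on it. It is sound and complete provided that every trained model is exact. This leaves open whether the new training task is really harder than modelling the observational data. A different formula, a Gibbs sampler or an adaptive scheme might avoid it.

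In this paper we settle the question for all graphs and all unconditional queries. Our contributions are the following.

- We prove a dichotomy between $n^2$ calls and exponentially many (Theorem 1). A query is easy exactly when it has a *cancelling network*.
- We give a complete, polynomial-time graphical criterion for a class of queries that includes every c-factor (Theorem 2). It shows that the napkin effect is hard, and that some effects for which ID-GEN retrains need no retraining.
- We prove that recognizing easy queries is NP-complete in general (Theorem 3), although identifiability can be decided in polynomial time.

## 2 Background

**Graphs.** Let $G$ be an acyclic directed mixed graph on a set $V$ of $n$ vertices. We write $\mathrm{pa}$ for parents and $\mathrm{An}(C)\supseteq C$ for ancestors. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. The words *adjacent*, *connected* and *component* always refer to bidirected edges, so components are c-components. Connected sets are nonempty.

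**Models.** A model on $G$ has a finite alphabet for each vertex and an independent finite latent variable for each bidirected edge. Each vertex has a kernel $k_v(a_v\mid a_{\mathrm{pa}(v)},u_v)$, where $u_v$ lists the latents on the edges at $v$. Following Tian and Pearl [21], put
$$Q[C]=\mathbb E_u\prod_{v\in C}k_v(a_v\mid a_{\mathrm{pa}(v)},u_v).$$
This is the product of the $Q$'s of the components of $C$. The observational distribution is $P=Q[V]$, and $P(a_A)=Q[A]$ for ancestral $A$. We always assume $P>0$.

**Queries.** A query consists of $G$ and disjoint sets $X,Y\subseteq V$ with $Y\ne\emptyset$. Let $D$ be the set of ancestors of $Y$ in $G\setminus X$. Then $\mathrm{pa}(D)\subseteq D\cup X$. The interventional distribution $P_x(D)$ is $Q[D]$ with $a_X=x$, and $P_x(Y)$ is its marginal.

**Samplers.** A sampler knows the query and the alphabets, and it receives $x$. It makes adaptive *requests* $(W,b)$ with $W\subseteq V$, each answered by a fresh draw from $P(V\mid V_W=b)$. It then outputs a value of $Y$. Its computation is unrestricted. Requests with $W=\emptyset$ supply observational data, and training further models on the answers is allowed.

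## 3 Cancelling networks: interventional sampling from observational conditionals

We first describe a small class of samplers and a rule that certifies their correctness. The main theorem says that they solve every query that any sampler can solve with subexponentially many requests. Proofs are in Appendix B.

### 3.1 Sampling networks

Call $K\subseteq V$ *saturated* if it is a component of $\mathrm{An}(K)$. Call $v\in K$ *terminal* if no other vertex of $K$ is a descendant of $v$ in $G$. For such a pair, Lemma 1 gives
$$P\big(a_v\mid a_{(K\cup\mathrm{pa}(K))\setminus v}\big)=Q[K]/Q[K\setminus v].\tag{1}$$

**Definition 1 (Network).** A network has finitely many *symbols*, each with a *type* in $V$.

- Some symbols are *constants*. For each $v\in X$, a distinguished constant carries the value $x_v$. The other constants carry arbitrary fixed values.
- The remaining symbols are *generated*, in a fixed order. A generated symbol $\rho$ of type $v$ has a *call*. This is a saturated set $K$ in which $v$ is terminal, together with a symbol $\alpha(w)$ of type $w$ for each $w\in K\cup\mathrm{pa}(K)$. Here $\alpha(v)=\rho$, and every other $\alpha(w)$ is constant or generated earlier. The value of $\rho$ is drawn from (1) at the values of these symbols.
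- For each $v\in D$, one symbol $o_v$ of type $v$ is an *output*. Generated symbols that are not outputs are *helpers*.

A vertex may have many symbols, and one symbol may be used with different parents in different calls. The following bookkeeping tracks this.

A *record* of type $w$ assigns symbols of the matching types to $\{w\}\cup\mathrm{pa}(w)$. It *mentions* these symbols, and the symbol at $w$ is its *head*. A set of records is *connected* if their types are distinct and form a connected set. For records of distinct types, define $Q$ as before, with each kernel reading its arguments from its record.

The call of $\rho$ gives one record for each $w\in K$. These form the *block* $B(\rho)$. The one with head $\rho$ is the *own record* $r_\rho$. The outputs and the constants $x_v$ likewise give a *target record* $\tau_v$ for each $v\in D$.

### 3.2 Cancellation and the dichotomy

For a connected record set $B$ and $r\in B$, let $\mathrm{Cone}(r,B)$ be the family of connected subsets of $B$ containing $r$. We call $r$ its *apex* and $B$ its *top*. Define
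$$\mathcal L=\bigcup_\rho \mathrm{Cone}(r_\rho,B(\rho)),\qquad \mathcal T=\{\text{connected sets of target records}\}.$$
Members of $\mathcal L$ are *linked*. The union is disjoint, because $\rho$ is the latest generated symbol mentioned by each member of its cone.

Define factors $\psi_C$ recursively by $Q[B]=\prod_{C\subseteq B\text{ connected}}\psi_C$. The joint law of the generated symbols and the desired law are then
$$\prod_\rho\frac{Q[B(\rho)]}{Q[B(\rho)\setminus r_\rho]}=\prod_{C\in\mathcal L}\psi_C
\qquad\text{and}\qquad P_x(D)=\prod_{C\in\mathcal T}\psi_C.\tag{2}$$

**Definition 2 (Cancellation).** A helper $h$ is *removable* from a family if the members mentioning $h$ form a cone $\mathrm{Cone}(r_h,T_h)$, and $r_h$ is the only record of $T_h$ mentioning $h$. Removing $h$ deletes this cone. A network *cancels* if all its helpers can be removed from $\mathcal L$, one at a time, leaving exactly $\mathcal T$.

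The factors of a removed cone multiply to $Q[T_h]/Q[T_h\setminus r_h]$, which sums to one over the value of $h$. No other remaining factor involves $h$. Removal is therefore marginalization, and by (2) a cancelling network samples $P_x(D)$ exactly.

**Example.** Name the records of the front-door network by their heads. Then $\mathcal L=\{\{M\},\{X'\},\{Y\},\{X',Y\}\}$. Removing $X'$ leaves $\mathcal T=\{\{M\},\{Y\}\}$.

**Theorem 1 (Dichotomy).** *For every query, exactly one of the following holds.*

**(A)** *There is a cancelling network with at most $n^2$ calls. It samples $P_x(Y)$ exactly, for every model and every $x$. If each call has total variation error at most $\eta$ at every input, the output has error at most $n^2\eta$.*

**(B)** *There are $\beta,C>0$, depending only on the query, with the following property. For every large $d$ and every sampler $\mathcal S$ making at most $2^{\beta d}$ requests, some model with at most $2^d$ values per observed variable and with $\min P\ge2^{-Cd}$ satisfies*
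$$\mathbb E_{x\sim P(X)}\;d_{\rm TV}\big(\mathcal S(x),P_x(Y)\big)\ \ge\ 1-2^{-\beta d}.$$

We call the query *easy* in case (A) and *hard* in case (B). Any feed-forward composition of observational conditionals makes a bounded number of requests. So (A) also characterizes the effects that have such a formula.

Theorem 1 does not contradict the correctness of ID-GEN. It shows that, for hard identifiable queries, the assumed accuracy of the retrained models cannot be guaranteed by any subexponential use of perfect observational models.

### 3.3 Deciding which case holds

Write $\partial D=\mathrm{pa}(D)\setminus D$.

**Definition 3 (Knot).** A *knot* is a nonempty set $F\subseteq V$ such that $F\cup D$ is connected, and every $v\in F\setminus\partial D$ either has a child in $F$ or is not terminal in its component of $F$.

**Theorem 2.** *Suppose $D$ is connected, as it is for every c-factor query $P_{v\setminus s}(S)$ with $S$ connected. The query is easy if and only if there is no knot. A knot, or a cancelling network with at most $n$ calls, can be found in polynomial time.*

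**Theorem 3.** *Deciding whether a query is easy is NP-complete, even for identifiable queries.*

## 4 Examples

**The napkin is hard.** Here $D=\{Y\}$ and $\partial D=\{X\}$. The set $\{W_1,X\}$ is a knot, since $W_1$ has the descendant $X$ in its own component. This is the graph of the Colored MNIST experiment in [14].

**An easy query can have a hard c-factor.** In the same graph, $P_{w_2}(X,Y)$ is sampled by $P(w_1)P(x\mid w_1,w_2)P(y\mid w_1,w_2,x)$. Yet one of its two c-factors is the hard effect $Q[Y]=P_x(Y)$. Splitting into c-factors, as Step 4 of ID-GEN does, can thus create a hard subproblem from an easy problem.

**Retraining can be unnecessary.** Take $H_i\to Z_i\to X_i\to Y$ and $H_i\leftrightarrow Y$ for $i=1,2$, together with $H_1\leftrightarrow X_2$ and $H_2\leftrightarrow X_1$. For $P_{x_1,x_2}(Y)$, ID-GEN enters Step 7 and retrains. There is no knot, and Theorem 2 gives, for any $z_1,z_2$,
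$$P_{x_1,x_2}(y)=\sum_{h_1,h_2}P(h_1\mid x_2,z_2)\,P(h_2\mid x_1,z_1)\,P(y\mid h_1,h_2,x_1,x_2,z_1,z_2).$$

## 5 Related work

The closest work is [14], from which we take the question and the idea of a sampling network. It rests on the identification theory of [9, 18, 21]. Knots are analogous to the hedges of [18], and our procedure for finding them resembles fixing [15]. Recent methods such as [4, 5] construct and analyse particular interventional samplers.

Several classes of effects have known formulas without ratios, including the g-formula [16] and unified covariate adjustment [10]. Complete validity criteria exist for three specific formulas: adjustment [19], front-door [7] and napkin [22]. Freni et al. [8] study the verification of a given formula. Theorem 1 instead ranges over all samplers.

Bhattacharyya et al. [1] learn generators for interventional distributions under strong positivity, at a cost that grows with the alphabet size. They also prove hardness of *evaluating* marginals. Schulman and Srivastava [17] show that identification can be ill-conditioned as the graph grows. Our lower bound concerns sampling on a fixed graph.

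Our oracle is the subcube conditioning oracle of [2]. The proofs borrow three devices: perturbations carried by latent variables, as in Evans [6], with an expansion of polymer type [12]; random encodings, as in Shoup [20]; and errors of separated magnitudes, as in lexicographic probability [3].

## 6 Conclusion

Observational generative models suffice for a causal effect exactly when the effect has a cancelling network. In that case $n^2$ calls are enough, with no adaptivity and no retraining. Otherwise every sampler needs exponentially many requests in the worst case, even if the effect is identifiable.

## Appendix A. Limitations and future work

The lower bound is a worst-case statement about access through samples. It does not exclude fast methods that exploit smoothness, overlap, small alphabets or explicit likelihoods. Its constants depend on the query, and we have not optimized them. Conditional effects $P_x(y\mid z)$ are not classified here.

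## Appendix B. Theoretical analysis

Section 3.2 proved that cancelling networks are sound. Completeness takes three steps.

1. If a bounded part of a network cancels, then a small network cancels (B.2).
2. If no small network cancels, then one fixed model defeats networks of every size (B.3).
3. An encoding of that model forces every sampler to behave like a network (B.4).

Sections B.5 and B.6 prove Theorems 2 and 3.

### B.1 Preliminaries

**Lemma 1.** *If $K$ is saturated and $v\in K$ is terminal, then (1) holds and the components of $K\setminus v$ are saturated. If $A$ and $A\cup v$ are ancestral and $v\notin A$, then $P(a_v\mid a_A)$ has the form (1).*

*Proof.* Components of ancestral sets are saturated. In the second statement, let $K$ be the component of $v$ in $A\cup v$. Then $v$ is terminal in $K$, and
$$P(a_v\mid a_A)=Q[A\cup v]/Q[A]=Q[K]/Q[K\setminus v].$$
This depends only on $K\cup\mathrm{pa}(K)$, so the other conditioning variables can be dropped. For the first statement take $A=\mathrm{An}(K)\setminus v$, which is ancestral because $v$ is terminal. The components of $K\setminus v$ are components of $A$. ∎

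A set $R$ of records is *closed* if it contains the target records and the own record of every generated symbol that it mentions. Let $\mathcal L_R$ consist of the linked subsets of $R$. We say that $\mathcal L_R$ *cancels* if the helpers mentioned by $R$ can be removed from it, leaving $\mathcal T$. Taking all records for $R$ recovers Definition 2.

Suppose $\mathcal L_R$ cancels. Linked singletons are own records, so every $o_v$ is generated and has own record $\tau_v$. Fix a removal order, and append the outputs to it in any order. For a record set $C$ containing an own record, consider the symbols $\rho$ with $r_\rho\in C$. Let $\mathrm{last}(C)$ be the one generated last, and let $\mathrm{first}(C)$ be the one earliest in the removal order.

**Lemma 2 (Two orders).** *Suppose $\mathcal L_R$ cancels, and let $\ell$ be either $\mathrm{last}$ or $\mathrm{first}$. For each generated $\rho$ mentioned by $R$, the members $C\in\mathcal L_R$ with $\ell(C)=\rho$ form a cone with apex $r_\rho$. Moreover:*

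- **(S)** *A connected subset of a member $C$ that contains $r_{\ell(C)}$ is a member.*
- **(U)** *The union of two members with the same $\ell$ is a member.*
- **(T)** *A member containing no own record of a helper belongs to $\mathcal T$.*

*Proof.* For $\mathrm{last}$, the top of the cone is the component of $r_\rho$ in $B(\rho)\cap R$. A member is deleted by the removal of a helper $h$ exactly when its $\mathrm{first}$ is $h$. This gives the cones for helpers, and it gives (T). The members with $\mathrm{first}$ equal to $o_v$ are the connected sets of target records that contain $\tau_v$ and avoid the records of earlier outputs. These also form a cone. Properties (S) and (U) hold in any cone. ∎

We also use two facts that follow from Definition 1. A linked set $C$ lies in $B(\mathrm{last}(C))$, so the type of $\mathrm{last}(C)$ is terminal among its types. It mentions no later symbol, and it mentions $\mathrm{last}(C)$ only as a head.

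### B.2 Shrinking a network

The *core* of a network is the smallest closed set containing the blocks of its generated outputs. Its size is bounded by a function of $n$. Indeed, we start from at most $n^2+n$ records, and each added own record introduces fewer than $n$ symbols, all of types strictly earlier in a topological order than its head.

**Lemma 3 (Shrinking).** *If $R$ is the core of a network and $\mathcal L_R$ cancels, then there is a cancelling network with at most $n^2$ calls.*

*Proof.* For an output $s$, let $\mathcal E_s$ be the family of sets obtained from $B(s)$ by zero or more applications of (S), using either order at each step. Let $\mathcal E=\bigcup_s\mathcal E_s$. Then $\mathcal E\subseteq\mathcal L_R$. Also $\mathcal T\subseteq\mathcal E$, since the $\mathrm{last}$ of a member of $\mathcal T$ is an output.

We prove two claims by induction on the number of steps used to obtain $C$. In each inductive step, $C$ is obtained from $C_0\supseteq C$ with $\ell(C)=\ell(C_0)$.

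*Claim 1. If $C\in\mathcal E_s$ and $C\subseteq C'\subseteq B(s)$ with $C'$ connected, then $C'\in\mathcal E_s$.*

The case $C=B(s)$ is trivial. Otherwise $C'\cup C_0\in\mathcal E_s$ by induction. As $C'$ contains $r_{\ell(C_0)}$, it contains $r_{\ell(C'\cup C_0)}$. One more application of (S) gives $C'$.

*Claim 2. If $C\in\mathcal E_s$ and $C\subseteq C'\in\mathcal L_R$, and $C,C'$ have the same $\mathrm{first}$ and the same $\mathrm{last}$, then $C'\subseteq B(s)$.*

If $C=B(s)$, then $\mathrm{last}(C')=s$ and we are done. Otherwise $\ell(C')=\ell(C_0)$, so $C'\cup C_0\in\mathcal L_R$ by (U). The own records of $\mathrm{first}(C')$ and $\mathrm{last}(C')$ lie in $C_0$. Hence $C'\cup C_0$ has the same two labels as $C_0$, and induction gives $C'\cup C_0\subseteq B(s)$.

Now let $C_1,C_2\in\mathcal E$ agree on one label. Their union lies in $\mathcal L_R$, and it agrees with one of them on both labels. By the two claims it lies in $\mathcal E$. Thus $\mathcal E$ satisfies both (S) and (U). For either $\ell$, the class $\{C\in\mathcal E:\ell(C)=\rho\}$ is therefore a cone if $\{r_\rho\}\in\mathcal E$, and is empty otherwise.

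Keep the generated symbols with $\{r_\rho\}\in\mathcal E$, and turn the others into constants. All outputs are kept. At most $\sum_s|B(s)|\le n^2$ symbols are kept. Give a kept $\rho$ the block $B'(\rho)\subseteq B(\rho)$ that is the top of its $\mathrm{last}$-cone in $\mathcal E$.

To see that this is a legal call, we must check that the types of $B'(\rho)$ form a saturated set. Choose $s$ with $B'(\rho)\in\mathcal E_s$, and start from $C=B(s)$, which is saturated. While $\mathrm{last}(C)\ne\rho$, delete $r_{\mathrm{last}(C)}$ and keep the component containing $B'(\rho)$. Every such $C$ is in $\mathcal E_s$ by Claim 1. It is therefore linked, so the deleted type is terminal, and Lemma 1 preserves saturation. The process ends at $B'(\rho)$, by maximality of the top.

The linked family of the new network is exactly $\mathcal E$. Remove its helpers in the old order. When $h$ is reached, the remaining sets are among those that remained at the same stage of the old removal. Those mentioning $h$ are therefore exactly those with $\mathrm{first}=h$. They form a cone inside $T_h$, so $h$ is removable. At the end, $\mathcal T$ is left. ∎

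### B.3 One model defeats all networks

We first allow each record its own mechanism. A *record model* on a closed set $R$ has independent finite latents on the bidirected edges, and a positive kernel $k_r$ with alphabets $\{0,1,2\}$ for each $r\in R$. Constants have value $1$. Define $Q$ and $\psi$ using these kernels.

Draw the generated symbols mentioned by $R$ in order, from
$$Q[B(\rho)\cap R]\,/\,Q[(B(\rho)\cap R)\setminus r_\rho].\tag{3}$$
Their joint law is $\prod_{C\in\mathcal L_R}\psi_C$. Let $\mu$ be the resulting law of the outputs. Let $\nu$ be the law on $\{0,1,2\}^D$ given by $Q[D]$ with the kernels $k_{\tau_v}$ and with $X$ set to $1$.

**Lemma 4 (Independent coordinates).** *There are latents, and functions $f_r\in(0,2)$ of the latents at the type of $r$, with the following properties. Each $f_r$ depends affinely on its own parameter vector, which ranges over an open box. Put $Q_f[E]=\mathbb E\prod_{r\in E}f_r$. When only the parameters of one record $r$ vary, the numbers $Q_f[E]$, for connected $E\subseteq R$ containing $r$, form an affine coordinate system on its box.*

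*Proof.* For each connected $E\subseteq R$, choose a bidirected spanning tree of its types. Put an independent uniform sign on each edge of this tree, as part of that edge's latent. For $r\in E$, let $\chi_{E,r}$ be the product of these signs at the type of $r$. Set
$$f_r=1+\sum_{E\ni r}\lambda_{E,r}\,\chi_{E,r},$$
with all $\lambda_{E,r}$ small and positive.

Expand $Q_f[E']$. A term has nonzero mean only if each sign in it occurs twice. So if one record chooses the summand $E$, then $E\subseteq E'$ and all records of $E$ choose it. Therefore
$$Q_f[E']=\sum_{\mathcal P}\ \prod_{E\in\mathcal P}\ \prod_{r\in E}\lambda_{E,r},$$
where $\mathcal P$ ranges over families of disjoint connected subsets of $E'$. For fixed $r$, the map $(\lambda_{E,r})_{E\ni r}\mapsto(Q_f[E])_{E\ni r}$ is affine. It is triangular with respect to inclusion, with nonzero diagonal. ∎

For connected $E$, let $\iota_E$ be the indicator of the family of its connected subsets. By triangularity, the indicator of any family $\mathcal F$ of connected record sets is uniquely $\sum_E m_E\iota_E$, with integers $m_E$. Then
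$$\prod_{C\in\mathcal F}\psi_C=\prod_EQ[E]^{m_E}.\tag{4}$$
Evaluate (4) with $Q=Q_f$ and vary only $f_r$. A monomial with integer exponents in independent coordinates is affine only if it equals $1$ or a single coordinate. Lemma 4 thus gives:

- If some member of $\mathcal F$ contains $r$, then (4) is not constant in $f_r$.
- If, moreover, the members containing $r$ do not form a cone with apex $r$, then (4) is not affine in $f_r$.

**Lemma 5 (Detection).** *If $\mathcal L_R$ does not cancel, then $\mu\ne\nu$ in some record model.*

*Proof.* Remove helpers for as long as possible. Let $\mathcal F$ and $H$ be the remaining family and helpers. Removal is marginalization in record models too, so
$$\mu(\mathbf 1)=\sum_{a\in\{0,1,2\}^H}\ \prod_{C\in\mathcal F}\psi_C,\tag{5}$$
with all outputs set to $1$.

If $H=\emptyset$, then $\mathcal F\ne\mathcal T$. Take $k_r(1)=k_r(2)=f_r/4$. Then $\mu(\mathbf1)/\nu(\mathbf1)$ is a constant times a nontrivial monomial in the $Q_f[E]$. By Lemma 4 it is not identically one.

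Suppose $H\ne\emptyset$. Each $h\in H$ has a record $r(h)$ of one of two kinds:

- (a) it lies in a member of $\mathcal F$ and mentions $h$ as a parent;
- (b) it has head $h$ and lies in a member, but the members containing it do not form a cone with that apex.

Indeed, $\{r_h\}\in\mathcal F$, and no other record with head $h$ is a linked singleton. If neither kind existed, $h$ would be removable.

Fix functions $f_r$ from Lemma 4. Let $\Psi_h(g)$ be the value of (4) when $f_{r(h)}$ is replaced by $g$. We choose functions $g^h_{\sigma,a}$, indexed by a sign $\sigma$ and a value $a$ of $h$.

- In case (a), choose $g,g'$ with $\Psi_h(g)\ne\Psi_h(g')$. Put $g^h_{-,1}=g^h_{-,2}=g'$, and let all other $g^h_{\sigma,a}$ equal $g$.
- In case (b), choose $g,g'$ with $\Psi_h(g)+\Psi_h(g')\ne2\Psi_h(\frac{g+g'}2)$. Put $g^h_{+,1}=g$, $g^h_{+,2}=g'$ and $g^h_{-,1}=g^h_{-,2}=\frac{g+g'}2$.

In both cases,
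$$\Delta_h=\sum_{a=1,2}\big(\Psi_h(g^h_{+,a})-\Psi_h(g^h_{-,a})\big)\ne0.$$

Take an independent copy of the latents for each $h\in H$. For $\sigma\in\{\pm1\}^H$, define a record model as follows. At head values $1$ and $2$, let
$$k_r=\delta\prod_{h\in H}\varphi^h_r.$$
Here $\varphi^h_r$ uses the $h$-th copy of the latents. It equals $g^h_{\sigma_h,a_h}$ if $r=r(h)$, where $a_h$ is the value of $h$, and it equals $f_r$ otherwise. Head value $0$ receives the remaining mass, which is positive for small $\delta$.

A term of (5) with $a_h=0$ does not depend on $\sigma_h$. In case (a) this holds because $g^h_{+,0}=g^h_{-,0}$. In case (b), $k_{r(h)}(0)$ involves $\sigma_h$ only through $g^h_{\sigma_h,1}+g^h_{\sigma_h,2}=g+g'$.

A term in which every $a_h\ne0$ factors over the copies as $\delta^j\prod_h\Psi_h(g^h_{\sigma_h,a_h})$, where $j$ counts the singletons in $\mathcal F$. Hence
$$\sum_\sigma\Big(\prod_h\sigma_h\Big)\mu_\sigma(\mathbf1)=\delta^j\prod_h\Delta_h\ne0.$$
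So $\mu_\sigma$ depends on $\sigma$. But $\nu$ does not, since target records mention no helper. ∎

Call a network *plain* if it has exactly one constant of each type.

**Lemma 6 (Uniform gap).** *Suppose no network with at most $n^2$ calls cancels. Then there are a model $M$, a configuration $c$ and $\gamma>0$ with the following property. The outputs of every plain network, run on $M$ with constants $c$, have total variation distance at least $\gamma$ from $P_{c_X}(D)$.*

*Proof.* Take a plain network with core $R$. By Lemmas 3 and 5, some record model on $R$ has $\mu\ne\nu$.

Let $\Sigma$ be the set of generated symbols mentioned by $R$, or by the block of a generated symbol that $R$ mentions. Its size is at most some $L$ depending only on $n$. Give these symbols distinct numbers in $\{1,\dots,L\}$, and give the constants the number $0$. Put $p=(L+1)^{-L}$. Choose $j$ and an event $A$ with $\mu^{\otimes j}(A)\ge1/2$ and $\nu^{\otimes j}(A)\le p/4$.

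Define an ordinary model in which each vertex holds a *tag* in $\{0,\dots,L\}$ and a *payload* in $\{0,1,2\}^j$. Tags are independent and uniform. If the tags of $v$ and its parents spell a record $r\in R$, the payload coordinates of $v$ follow $k_r$, each with its own copy of the latents. Otherwise the payload is uniform. Give the constants tag $0$ and payload $\mathbf1$.

When the network runs on this model, its generated tags are independent and uniform. With probability at least $p$, every symbol of $\Sigma$ receives its own number. Condition on this event. In the block of a symbol mentioned by $R$, the records outside $R$ contribute constant factors, which cancel in (1). Each payload coordinate is thus drawn by (3), and the output payloads have law $\mu^{\otimes j}$.

Consider the event that the vertices of $D$ carry the numbers of the outputs as tags, and that their payloads lie in $A$. It has probability at least $p/2$ under the network and at most $p/4$ under the intervention.

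This construction depends only on a finite pattern: the numbered core, the outputs, and the calls of the symbols that the core mentions. There are finitely many such patterns. Let $M$ be the independent product of one model for each pattern, let $c$ be the tuple of their constants, and take $\gamma=p/4$. ∎

### B.4 Proof of Theorem 1

Exactness in (A) was shown in Section 3.2. The error bound follows by coupling the calls one at a time. The two cases exclude each other. So suppose that (A) fails, and take $M,c,\gamma$ from Lemma 6. Implied constants below depend only on the query.

**Hiding the values.** Let $M^m$ be the product of $m$ independent copies of $M$, with alphabets $\Omega_v$. Let $c^m_v\in\Omega_v$ be the value equal to $c_v$ in every coordinate. Take a set $\Lambda$ of *words* with $|\Lambda|=2^{2m+1}\max_v|\Omega_v|$. Choose independent uniformly random injections
$$\mathrm{enc}_v:\Omega_v\times[2^m]\to\Lambda.$$
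The word $\mathrm{enc}_v(a,j)$ decodes to $a$. Words outside the image decode to $c^m_v$.

In the model $M'$, vertex $v$ decodes its parents, draws $a$ as in $M^m$, and outputs $\mathrm{enc}_v(a,j)$ for a uniform $j$. There is one exception, which ensures positivity: if $a=c_v^m$, then with probability $2^{-m}$ it outputs a uniform word outside the image.

All configurations of $M'$ have probability at least $2^{-O(m)}$. The encoding step does not involve the latents. So a conditional (1) of $M'$ is sampled by decoding its inputs, sampling the conditional of $M^m$, and encoding the result.

Let $z^0$ be an observational sample of $M'$. Let $I\subseteq[m]$ be the set of coordinates in which its decoding equals $c$. A tuple of words on $D$ *passes* if $I\ne\emptyset$ and the empirical law of its decoded coordinates in $I$ is within total variation distance $\gamma/2$ of $P^M_{c_X}(D)$.

**Lemma 7.** *A fresh sample of $M'$ under $\mathrm{do}(z^0_X)$ passes with probability $1-2^{-\Omega(m)}$. An algorithm that sees $z^0$ and takes at most $J$ adaptive samples from conditionals (1) of $M'$, where $1\le J\le2^{m/2}$, outputs a passing tuple with probability at most $2^{-\Omega(m)}+O(J^22^{-m})$. The probabilities include the choice of the injections.*

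*Proof.* By Hoeffding's inequality, $|I|\ge P^M(c)\,m/2$ except with probability $2^{-\Omega(m)}$. Under the intervention, the coordinates in $I$ are independent draws from $P^M_{c_X}(D)$. The first statement follows from the same inequality.

For the second, consider an ideal experiment. Every word handed to the algorithm, including those of $z^0$, is uniform among the words not yet handed over or submitted for that type. A hidden table stores its value, which is drawn from the appropriate distribution of $M^m$ at the stored values of the inputs. A word that the algorithm submits or outputs without having received it gets the value $c_v^m$.

The real and ideal experiments can be coupled to agree until one of three events occurs:

1. The exceptional branch is used.
2. Two draws use the same index $j$.
3. A word that was never handed over is submitted or output, and it lies in the image of the injection.

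Indeed, until then each injection is uniform subject to the pairs already used and to avoiding the other submitted words. A new pair therefore receives a uniform unused word. A new guess lies in the image with probability at most $2^m|\Omega_v|/(|\Lambda|-O(J))\le2^{-m}$. The three events have total probability $O(J^22^{-m})$.

In the ideal experiment, the words and the algorithm's coins are independent of the decoding of $z^0$ and of the randomness used to draw values. Condition on the words, the coins and the decoding of $z^0$. The algorithm's actions now form a fixed plain network, whose constants stand for the words of $z^0$ and the guessed words. On the coordinates in $I$, all of these have the values $c$. These coordinates are thus independent runs of one plain network on $M$. By Lemma 6 and Hoeffding's inequality, the output passes with probability $2^{-\Omega(m)}$. ∎

**Neutralizing the other conditionals.** We extend $M'$ to a model $M''$ in which each vertex also carries noisy copies of the words of its ancestors.

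For each $w\in V$, choose a tree of directed edges, rooted at $w$, that spans the descendants of $w$. For $w\in D$, let the tree contain a directed path from $w$ to $Y$ that avoids $X$. The word of $w$ is copied down its tree. The root words follow $M'$ and ignore the copies.

Number the edges of all these trees $0,\dots,t-1$, where $t\le n^2$. Edge $i$ is independently *faulty* with probability $\varepsilon^{2^i}$, in which case it transmits a fresh uniform word. Let $\kappa=2^{-O(m)}$ be a lower bound on $|\Lambda|^{-t}\min P^{M'}$ that is valid for all injections, and set $\varepsilon=2^{-m-t-1}\kappa$. Then $M''$ is a model on $G$ with $O(m)$ bits per vertex and $\min P^{M''}\ge2^{-O(m)}$.

**Lemma 8.** *Any request to $M''$ can be simulated within total variation distance $2^{-m}$ using at most $n$ samples from conditionals (1) of $M'$, without knowing the injections.*

*Proof.* Fix a request $(W,b)$. A fault set $\Phi$ cuts the trees into pieces. Call $\Phi$ *feasible* if the words specified by $b$ agree within each piece. The set of all edges is feasible. Given $\Phi$, the event $V_W=b$ has probability at least $\kappa$ if $\Phi$ is feasible, and zero otherwise.

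Put $\omega(\Phi)=\sum_{i\in\Phi}2^i$. The prior probability of $\Phi$ lies between $\varepsilon^{\omega(\Phi)}/2$ and $\varepsilon^{\omega(\Phi)}$. Distinct sets have distinct weights. The lightest feasible set $\Phi^*$ therefore has posterior probability at least $1-2^{t+1}\varepsilon/\kappa=1-2^{-m}$.

For $w\in\mathrm{An}(W)$, the root piece of its tree under $\Phi^*$ contains a vertex of $W$. Otherwise we could repair an edge leaving that piece and obtain a lighter feasible set. So $\Phi^*$ and $b$ determine the root words $\hat z$ on $\mathrm{An}(W)$. The other pieces carry fresh words and say nothing about the roots. Given $\Phi^*$ and $b$, the root words thus have law $P^{M'}(\cdot\mid V_{\mathrm{An}(W)}=\hat z)$.

By Lemma 1, this law can be sampled by adding the vertices outside $\mathrm{An}(W)$ in topological order. Finally, draw the copies from their conditional law given the root words and $V_W=b$. This law does not depend on $M'$. ∎

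**Conclusion of the proof.** Let $\mathcal S$ make at most $2^{m/3}$ requests. Given $z^0$, generate noisy copies and let $x$ be the resulting value of $X$, so that $x\sim P^{M''}(X)$. Run $\mathcal S(x)$, answering its requests by Lemma 8. From its output on $Y$, read the copy of each $w\in D$ at the end of the chosen path.

By Lemmas 7 and 8, the tuple read in this way passes with probability $2^{-\Omega(m)}$, also when $\mathcal S$ uses the true oracle. Under $\mathrm{do}(x)$, all the chosen paths are fault-free with probability $1-2^{-\Omega(m)}$. So the tuple read from a true sample of $P^{M''}_x(Y)$ passes with probability $1-2^{-\Omega(m)}$.

Fix injections for which the difference of these two probabilities is $1-2^{-\Omega(m)}$. Given $z^0$ and $x$, passing is an event in the alphabet of $Y$, and both laws depend only on $x$. Hence
$$\mathbb E_x\,d_{\rm TV}\big(\mathcal S(x),P_x^{M''}(Y)\big)\ge1-2^{-\Omega(m)}.$$
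Taking $m$ to be a small enough constant multiple of $d$, rounded down, gives (B). ∎

### B.5 Proof of Theorem 2

**Lemma 9.** *In a cancelling network, let $S$ be a component of $D$, and let $s$ be the last generated output with type in $S$. Then $B(s)$ contains $\tau_S=\{\tau_v:v\in S\}$. Every connected $C\subseteq B(s)$ whose types meet or are adjacent to $S$ is linked.*

*Proof.* The set $\tau_S$ is linked and its $\mathrm{last}$ is $s$, so it lies in $B(s)$. The set $C\cup\tau_S$ lies in $\mathrm{Cone}(r_s,B(s))$, so it is linked. If it contains the own record of a helper, then the own record of its $\mathrm{first}$ lies in $C$, and (S) applies. Otherwise (T) gives $C\in\mathcal T$. ∎

**A knot rules out cancellation.** Suppose that $F$ is a knot and that some network cancels. Apply Lemma 9 with $S=D$.

Every vertex of $F\setminus\partial D$ has a proper descendant in $F$, so $F\subseteq\mathrm{An}(D)$. The types of $B(s)$ form a saturated set containing $D$, so they contain the connected set $F\cup D$. Let $\hat F$ be the set of records of $B(s)$ with types in $F$. By Lemma 9, every component of $\hat F$ is linked.

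Let $\rho=\mathrm{last}(\hat F)$ have type $v$. Then $v$ is terminal in its component of $F$. It is not in $\partial D$, where $B(s)$ uses the constants $x$. It has no child in $F$, since the child's record would mention $\rho$ as a parent inside a linked set whose $\mathrm{last}$ is no later than $\rho$. This contradicts Definition 3.

**Finding a network or a knot.** Let $F_0$ be the component of $\mathrm{An}(D)$ containing $D$. Start with $F=F_0$ and repeat two steps until $F$ is empty.

1. *Peel* a vertex of $F\setminus\partial D$ that has no child in $F$ and is terminal in its component.
2. *Discard* the components of $F$ that neither meet nor are adjacent to $D$.

If step 1 is impossible, then $F$ is a knot. Suppose instead that $F$ becomes empty. Vertices of $D$ are never discarded, so all of them are peeled.

Use one symbol per vertex. Generate the peeled vertices in reverse order, and let the call of each be its component at the moment of peeling. All other vertices are constants, equal to $x$ on $X$. The calls are saturated by Lemma 1. Their inputs are available, since no vertex is peeled while it has a child in $F$. We may identify records with vertices.

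Every neighbour in $F_0$ of a discarded component was peeled earlier and lies outside $D$. This gives:

> $(*)$ If a connected subset of $F_0$ contains a peeled vertex and a discarded vertex $w$, then it contains a helper peeled before $w$ was discarded.

Let $C\subseteq F_0$ be connected, and suppose that $v$ is its first peeled vertex. By $(*)$, all of $C$ is still present when $v$ is peeled, so $C$ lies in the call of $v$. The linked sets are therefore exactly the connected subsets of $F_0$ that contain a peeled vertex.

Remove the helpers in peeling order. When $h$ is reached, the remaining sets are the linked sets with no earlier helper. The children of $h$ are not in $D$, and those in $F_0$ left $F$ before $h$ did. By $(*)$, no remaining set contains a child of $h$. The remaining sets that mention $h$ are thus all the connected subsets of $F_0$ that contain $h$ and no earlier helper. They form a cone, and $h$ is removable. At the end, $(*)$ shows that exactly the connected subsets of $D$ are left. The network cancels. ∎

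### B.6 Proof of Theorem 3

**Membership in NP.** Guess a network with at most $n^2$ calls, a removal order and the tops $T_h$. Check that $T_h$ mentions no earlier helper and mentions $h$ only in $r_h$. It remains to check
$$1_{\mathcal L}=1_{\mathcal T}+\sum_h1_{\mathrm{Cone}(r_h,T_h)}.$$
We have $1_{\mathrm{Cone}(r,B)}=\iota_B-\sum_E\iota_E$, summed over the components $E$ of $B\setminus r$. Also $1_{\mathcal T}=\sum_S\iota_{\tau_S}$, summed over the components $S$ of $D$. The $\iota_E$ are linearly independent, so the check compares polynomially many coefficients.

**The reduction.** We reduce from satisfiability [11]. By standard preprocessing, we may assume that every clause has at least two literals, that no clause contains complementary literals, and that every variable occurs with both signs.

For each pair of complementary occurrences, build a gadget with the bidirected path
$$b_0\leftrightarrow t_0\leftrightarrow h_0\leftrightarrow a_0\leftrightarrow e\leftrightarrow a_1\leftrightarrow h_1\leftrightarrow t_1\leftrightarrow b_1\leftrightarrow z$$
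and the directed edges
$$h_i\to w_i\to a_i\to e,\qquad t_i\to e\quad(i=0,1),\qquad z\to b_0.$$
Its two *sides* $i=0,1$ belong to the two occurrences. Order the occurrences in each clause cyclically. Add directed edges from $a$ and $b$ of every side of an occurrence to $t$ of every side of the next occurrence.

Let $X$ consist of all $w_i,z$, and let $Y$ consist of all $a_i,b_i,t_i,e$. Then $D=Y$, with components $\{b_i,t_i\}$ and $\{a_0,e,a_1\}$. The graph is acyclic, and no directed path leaves a gadget and returns to it.

The query is identifiable. By Lemma 1, $Q[K]$ is identifiable for every saturated $K$. The sets $\{t_i\}$ and $\{b_i,t_i\}$ are saturated, and so is the segment of the path from $t_0$ to $t_1$. Summing the $Q$ of that segment over $h_0,h_1$ gives $Q[t_0]\,Q[a_0,e,a_1]\,Q[t_1]$.

**Satisfiable implies easy.** A satisfying assignment makes one side of each gadget true and the other false. Use one symbol per vertex, with the following calls.

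| Side | Generated vertices and their calls |
|---|---|
| true | $h:\{h\}$, $\ a:\{h,a\}$, $\ b:\{b\}$, $\ t:\{b,t,h,a\}$ |
| false | $t:\{t\}$, $\ b:\{b,t\}$, $\ h:\{t,h\}$, $\ a:\{t,h,a\}$ |

The call $K_e$ of $e$ is the whole path except $z$ and the false side's $b$. All these sets are saturated, and the generated vertex is terminal in each.

First generate $h,a,b$ on all true sides. Next generate the false sides, going around each clause from a true occurrence. Finish with the true sides' $t$ and then all $e$. Every input is available when needed.

If side $i$ of a gadget is false, the conditionals of that gadget multiply to $Q[b_i,t_i]\,Q[K_e]/Q[t_i]$. Summing over $h_0,h_1$ gives $Q[b_0,t_0]\,Q[a_0,e,a_1]\,Q[b_1,t_1]$. The network is exact, so the query is easy by Theorem 1.

**Easy implies satisfiable.** Take a cancelling network, and name the outputs by their types. Call a side *late* if its $t$ is generated after both its $a$ and its $b$.

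We claim that no gadget has two late sides. Suppose one does. Since $\tau_e$ mentions $a_0$ and $a_1$, Lemma 9 applies with $S=\{a_0,e,a_1\}$ and $s=e$. By saturation, $B(e)$ has records $\hat h_i,\hat t_i$ of types $h_i,t_i$. The head of $\hat t_i$ is the output $t_i$.

By Lemma 9, the sets $\{\hat h_i\}$, $\{\hat h_i,\tau_{a_i}\}$ and $\{\hat t_i,\hat h_i\}$ are linked. The first shows that $\hat h_i$ is the own record of a helper. The second shows that this helper precedes $a_i$, because $h_i$ is not terminal there. It therefore precedes $t_i$. The third set mentions $t_i$, so its $\mathrm{last}$ is $t_i$, and $\hat t_i=\tau_{t_i}$.

The linked set $\{\tau_{b_i},\tau_{t_i}\}$ also has $\mathrm{last}=t_i$. By (U), $\{\tau_{b_i},\tau_{t_i},\hat h_i\}$ is linked. This set has the same $\mathrm{first}$ as the linked set $\{\hat h_i,\tau_{a_i},\tau_e\}$. Their union is linked with $\mathrm{last}=e$, so $\tau_{b_i}\in B(e)$ for both $i$.

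Now $z$ is a parent of $b_0$ and is adjacent to $b_1$. By saturation, $B(e)$ has a record $\hat z$ of type $z$, and its head is the constant $x_z$. Lemma 9 shows that $\{\hat z,\tau_{b_1},\tau_{t_1},\hat h_1\}$ is linked, and its $\mathrm{last}$ is $t_1$. By (S), $\{\hat z,\tau_{b_1},\tau_{t_1}\}$ is linked. This contradicts (T) and proves the claim.

Finally, every clause has an occurrence all of whose sides are late. Otherwise, choose a non-late side for each occurrence. Its $t$ precedes its $a$ or its $b$, and both of these precede the next chosen $t$. This gives a cycle in the generation order.

Choose one all-late occurrence in each clause. By the claim, no two chosen occurrences are complementary. Setting them true satisfies the formula. ∎
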